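# A short proof of Carathéodory's lemma with bounded multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear combination of $m$ vectors with nonzero coefficients can be rewritten on a linearly independent subfamily without changing the sign of any surviving coefficient. Haeser showed that this can be done with no coefficient growing by more than a factor $2^{m-1}$. We prove his theorem by a single minimal choice, with no estimate of how the coefficients grow. The proof gives the factor $m$, which is the best one depending only on $m$. A separate argument gives the optimal factor $m-r+1$ for families of rank $r\ge 1$. We also give an elementary proof of Haeser's theorem that, for continuously differentiable inequality constraints, the CPLD condition and the sufficient interior property are together equivalent to the Mangasarian-Fromovitz condition.

**Mathematical subject classification:** 90C30, 52A20, 90C46.

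**Key words:** Carathéodory's lemma, constraint qualifications, interior point methods.

## 1 Introduction

The reduction of a convex or conic combination to one with few terms goes back to Carathéodory [3] and Steinitz [12]. Nonlinear programming uses the conic form, known as Carathéodory's lemma, to replace approximate Lagrange multipliers by multipliers attached to linearly independent gradients. In 2010 Haeser [7, Theorem 2.1] added a quantitative conclusion: if there are $m$ multipliers, each new one can be taken at most $2^{m-1}$ times as large as the one it replaces. Multipliers that tend to zero then still do so after the reduction. This is what gives complementarity in his analysis of the internal penalty method and of the method of Chen and Goldfarb [4].

The proof in [7], the only one of this bound that we know of in print, removes vectors one at a time by a step of least modulus along a linear relation. It checks that the step reverses no sign, shows that it at most doubles each coefficient, and multiplies these estimates over all the steps. We instead impose the signs and the bound from the outset, and take a representation with the fewest terms. The bound is imposed on the *sum* of the ratios of new to old coefficients. This is a single linear inequality, so one of the two directions along any linear relation preserves it.

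Orienting the elimination step by a linear function is a classical idea. It underlies the fundamental theorem of linear programming [10, Chapter 2], from which Theorem 2.1 below could also be deduced, and the linear independence of the columns used by a unique $\ell_1$-minimizer [6, Chapter 3]. The closest formulation we know is the Carathéodory reduction of Dadush, Végh and Zambelli [5, Section 3], which keeps track of a weighted sum of the coefficients. Our observation is that taking the reciprocals of the original coefficients as weights gives Haeser's theorem at once, with the optimal constant. None of these results is used in our proofs.

Section 2 contains the proof, followed by the optimal constant for each rank. Section 3 treats the second theorem of [7], on the hypotheses of the internal penalty method.

## 2 Carathéodory's lemma with bounds

As usual, an empty sum is zero and the empty family is linearly independent.

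**Theorem 2.1.** *Let $x=\sum_{i=1}^m\alpha_iv_i$, where $v_1,\dots,v_m\in\mathbb R^n$ and $\alpha_1,\dots,\alpha_m$ are nonzero real numbers. There are a set $I\subset\{1,\dots,m\}$ and real numbers $\bar\alpha_i$, $i\in I$, with the following properties:*

1. $x=\sum_{i\in I}\bar\alpha_iv_i$;
2. $\alpha_i\bar\alpha_i>0$ *for all* $i\in I$;
3. *the family* $\{v_i\}_{i\in I}$ *is linearly independent;*
4. $|\bar\alpha_i|\le m|\alpha_i|\le 2^{m-1}|\alpha_i|$ *for all* $i\in I$.

**Proof.** The system

$$\sum_{i=1}^m t_i\alpha_iv_i=x,\qquad \sum_{i=1}^m t_i\le m,\qquad t\ge0 \tag{1}$$

has the solution $(1,\dots,1)$. Take a solution $t$ whose support $I=\{i\mid t_i>0\}$ has the fewest elements, and put $\bar\alpha_i=t_i\alpha_i$. Items 1, 2 and 4 are immediate from (1).

If item 3 fails, then $\sum_i\beta_i\alpha_iv_i=0$ for some $\beta\neq0$ supported in $I$. Replacing $\beta$ by $-\beta$ if necessary, we have $\sum_i\beta_i\ge0$, so some $\beta_i$ is positive. For $\gamma=\min\{t_i/\beta_i\mid\beta_i>0\}$, the vector $t-\gamma\beta$ solves (1) and has smaller support, a contradiction. □

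Theorem 2.1 contains [7, Theorem 2.1] and can replace it in every application. Suppose, for instance, that it is applied to a sequence of combinations of $m$ vectors with coefficients $\alpha_i^k$, the omitted coefficients being set to zero. Then $\{\bar\alpha_i^k\}$ is bounded whenever $\{\alpha_i^k\}$ is, and $\bar\alpha_i^k\to0$ whenever $\alpha_i^k\to0$.

The factor $m$ could not come from a finer analysis of the procedure in [7], which allows any linear relation and any index of least ratio. Let $m\ge2$, let every $v_i$ be $1\in\mathbb R$, and let $\alpha=(1,1,2,4,\dots,2^{m-2})$. Changing the sign of the last entry of $\alpha$ gives a linear relation for which all the ratios have modulus one. Eliminating the last vector doubles the other coefficients, and repeating this ends with $\bar\alpha_1=2^{m-1}\alpha_1$.

The next result, which is not needed elsewhere, determines the best constant when the rank is known. Its case $r=1$ shows that the factor $m$ in item 4 is optimal. The proof adapts the familiar geometric proof of Carathéodory's theorem, in which one follows the ray from a vertex through the given point until it meets a face.

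**Proposition 2.2.** *Under the hypotheses of Theorem 2.1, let $r$ be the rank of $\{v_i\}_{i=1}^m$. There is a representation satisfying items 1–3 and*

$$|\bar\alpha_i|\le(m-r+1)|\alpha_i|\quad\text{for all } i\in I.$$

*For $1\le r\le\min\{m,n\}$, no smaller factor is valid for all such combinations.*

**Proof.** We use induction on $d=m-r$, the dimension of the space of linear relations among the $v_i$. If $d=0$, keep the given representation. Let $d\ge1$, take $t$ as in the proof of Theorem 2.1, and let $M=t_\ell$ be its largest entry. If $M\le d+1$ we are done. Otherwise, the numbers $s_i=(M-t_i)/(M-1)$ satisfy

$$\sum_{i=1}^m s_i\alpha_iv_i=x,\qquad 0\le s_i\le\frac{M}{M-1}<\frac{d+1}{d},\qquad s_\ell=0.$$

The set $S=\{i\mid s_i>0\}$ is nonempty because $\sum_i t_i\le m$. The relation $\sum_i(t_i-1)\alpha_iv_i=0$ has a nonzero coefficient at $\ell\notin S$, so the relations among $\{v_i\}_{i\in S}$ form a space of dimension at most $d-1$. The induction hypothesis, applied to $x=\sum_{i\in S}(s_i\alpha_i)v_i$, gives a representation satisfying items 1–3 and

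$$|\bar\alpha_i|\le d\,s_i|\alpha_i|\le(d+1)|\alpha_i|.$$

For the last assertion, take $d+1$ copies of the coordinate vector $e_1$ together with $e_2,\dots,e_r$, and let every $\alpha_i$ be $1$. A linearly independent subfamily representing $x$ contains exactly one copy of $e_1$, whose coefficient must be $d+1$. □

## 3 The hypotheses of the internal penalty method

Consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad g(x)\le0, \tag{2}$$

with $g\colon\mathbb R^n\to\mathbb R^p$ continuously differentiable. Let $x^*$ be feasible and write $A(x^*)=\{j\mid g_j(x^*)=0\}$. A family of vectors is *positive-linearly dependent* if some combination of them with nonnegative coefficients, not all zero, vanishes. We consider three conditions at $x^*$.

- The *Mangasarian-Fromovitz condition* (MFCQ) [9]: the family $\{\nabla g_j(x^*)\}_{j\in A(x^*)}$ is not positive-linearly dependent.
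- The *constant positive linear dependence condition* (CPLD) [11]: whenever $J\subset A(x^*)$ and $\{\nabla g_j(x^*)\}_{j\in J}$ is positive-linearly dependent, $\{\nabla g_j(x)\}_{j\in J}$ is linearly dependent for all $x$ near $x^*$.
- The *sufficient interior property*: every neighborhood of $x^*$ contains a point $y$ with $g(y)<0$.

In [7], CPLD is stated with positive-linear dependence at the nearby points too. The proof below is valid for either definition.

The analysis of the internal penalty method in [7] assumes the last two conditions, and [7, Theorem 3.2] shows that together they amount to the first. That proof rests on the theorem of Andreani, Martínez and Schuverdt [2] that CPLD implies quasi-normality. See also [1] for inequality constraints that act locally as equalities under a constant rank assumption. We argue directly, in the manner of Rolle's theorem, by maximizing a function that vanishes on the boundary of a compact set. The function is a product of slacks, as in Huard's method of centres [8].

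**Theorem 3.1** (Haeser)**.** *At a feasible point $x^*$ of problem* (2)*, MFCQ holds if and only if both CPLD and the sufficient interior property hold.*

**Proof.** Assume CPLD and the sufficient interior property, and suppose that MFCQ fails. Then, for some $\ell\in A(x^*)$, the vector $-\nabla g_\ell(x^*)$ is a combination, possibly empty, of other active gradients with positive coefficients. By Theorem 2.1 these gradients can be taken linearly independent. Let $B$ be their index set and $J=B\cup\{\ell\}$, so that

$$\sum_{j\in J}\mu_j\nabla g_j(x^*)=0\quad\text{with all }\mu_j>0. \tag{3}$$

For $x$ near $x^*$, the gradients indexed by $B$ are linearly independent by continuity, and those indexed by $J$ are linearly dependent by CPLD. Hence both families span the same subspace $L(x)$.

For each integer $k\ge1$, let $x^k$ maximize

$$\psi_k(x)=\Big(\frac1k-\|x-x^*\|_2\Big)\prod_{j\in J}\big(-g_j(x)\big)$$

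over the compact set where all the factors are nonnegative. The maximum is positive by the sufficient interior property. Thus every factor is positive at $x^k$, so $x^k$ is interior to that set, $x^k\ne x^*$, and $x^k\to x^*$. With $u^k=(x^k-x^*)/\|x^k-x^*\|_2$, the equation $\nabla\log\psi_k(x^k)=0$ reads

$$\frac{u^k}{1/k-\|x^k-x^*\|_2}=\sum_{j\in J}\frac{\nabla g_j(x^k)}{g_j(x^k)}.$$

Therefore, for large $k$, we have $u^k\in L(x^k)$, and $u^k$ together with $\{\nabla g_j(x^k)\}_{j\in B}$ is a linearly dependent family. Pass to a subsequence along which $u^k$ tends to a unit vector $u$. Linear dependence is preserved in the limit, and $\{\nabla g_j(x^*)\}_{j\in B}$ is linearly independent, so $u\in L(x^*)$.

On the other hand, $g_j(x^k)-g_j(x^*)<0$ for $j\in J$. Dividing by $\|x^k-x^*\|_2$ and taking limits gives $\nabla g_j(x^*)^{\mathrm T}u\le0$. By (3), all these inequalities are equalities. The unit vector $u\in L(x^*)$ is thus orthogonal to $L(x^*)$, a contradiction.

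The converse is standard. Under MFCQ, CPLD holds vacuously. If $A(x^*)$ is empty, then $g(x^*)<0$. Otherwise, let $z$ be the point of least norm in the convex hull of the active gradients. MFCQ gives $z\ne0$, and minimality gives $\nabla g_j(x^*)^{\mathrm T}z\ge\|z\|_2^2>0$ for $j\in A(x^*)$. Hence $g(x^*-\varepsilon z)<0$ for all small $\varepsilon>0$. □
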